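\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ddet}{D_{\mathrm{det}}}
\newcommand{\Pmin}{P_{\min}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{The Distortion-Perception Tradeoff of Deterministic Estimators for Finite Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The estimators that attain the distortion-perception (DP) function of a finite channel are in general randomized. We determine what can be achieved without randomness. We consider memoryless sources and channels on finite alphabets, time-invariant estimators, an arbitrary distortion matrix, and the per-symbol Wasserstein-$1$ distance between the laws of whole sequences, induced by an arbitrary metric. The deterministic DP function is given by the linear program of Freirich, Weinberger and Meir with one more constraint: the mutual information of the transport plan may not exceed the entropy of the measurement. This constraint also decides whether optimal estimators can be robust. If some optimal plan of the linear program satisfies it strictly, the randomized optimum is attained exactly by a deterministic zero-delay estimator with exponentially fading memory and finite average sensitivity. If every optimal plan violates it, then at each feasible perception level the deterministic optimum is strictly worse and is not attained, and the average sensitivity needed to come within $\delta$ of it is $\Theta(\log(1/\delta))$.
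\end{abstract}

\section{Introduction}

A restored signal is judged by its distance from the original and by whether it could pass for a genuine signal. Blau and Michaeli \cite{blau} showed that these two criteria conflict, and defined the \textit{distortion-perception (DP) function} to quantify the conflict. For finite alphabets and a Wasserstein-$1$ perception index, Freirich, Weinberger and Meir \cite{fwm} expressed this function as a linear program and proved that it is piecewise linear. Their optimal estimator for a binary source is deterministic at the breakpoints and randomized between them.

Whether such randomness is needed is a recurring question in perceptual restoration. Many algorithms in use are deterministic, and it has been argued that they must give up either perceptual quality or robustness to small changes of their input \cite{ohayon1,ohayon2}. For a single discrete symbol there are only finitely many deterministic rules. A signal has many symbols, however, and an estimator may use one part of its input as a source of randomness for another. The difficulty is that the first part must be restored as well. Using it twice creates dependencies in the output, which a viewer of the whole signal can detect.

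In this paper we characterize the tradeoff of deterministic time-invariant estimators for every finite memoryless source and channel, every distortion matrix and every ground metric. Perception is measured on the law of the whole output sequence. We show that the deterministic DP function is obtained by adding to the program of \cite{fwm} the constraint that the transport plan carry at most $H(Y)$ bits of mutual information, where $Y$ is one measured symbol (Theorem~\ref{thm:formula}). The resulting curve need not be piecewise linear.

We then establish a dichotomy. Let $J(P)$ be the least mutual information of a plan that solves the linear program at perception level $P$. If $J(P)<H(Y)$, determinism costs nothing. The randomized optimum is attained exactly by a deterministic estimator that has no delay, forgets its past exponentially fast, and changes finitely many output symbols on average when one input symbol is resampled (Theorem~\ref{thm:exact}). If $J(P)>H(Y)$ and the level $P$ is feasible, the deterministic optimum is strictly worse, and no estimator attains it. To come within $\delta$ of it, each input symbol must affect on the order of $\log(1/\delta)$ output symbols, and this many suffice (Theorem~\ref{thm:robust}). In the borderline case $J(P)=H(Y)$ we obtain the optimal value, but do not decide whether it is attained.

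\section{Preliminaries}
\subsection{The distortion-perception tradeoff}

Let $(X,Y)$ take values in finite alphabets $\X,\Y$, and write $q=p_X$ and $p=p_Y$. We assume that $|\Y|\ge2$ and that $p(y)>0$ for all $y$, and we denote the support of $q$ by $\X_+$. Fix a distortion $d:\X^2\to[0,\infty)$ and a metric $\omega:\X^2\to[0,1]$, and put
\[
\rho(y,v)=\EE[d(X,v)\mid Y=y].
\]
Logarithms are to base $2$, and $h$ is the binary entropy function.

The DP function $D(P)$ is the least distortion of a randomized estimator of $X$ from $Y$ whose law is within Wasserstein-$1$ distance $P$ of $q$. Call a joint law $\tau$ of $(Y,V,Z)\in\Y\times\X\times\X_+$ a \textit{plan} if $Y\sim p$ and $Z\sim q$. Here $V$ is the reconstruction, and $Z$ is a source symbol to which it is transported.

\begin{theorem}[\cite{fwm}]
The DP function is convex, non-increasing and piecewise linear, and
\begin{equation}\label{eq:LP}
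D(P)=\min\{\EE\rho(Y,V):\ \tau\text{ is a plan},\ \EE\omega(V,Z)\le P\}.
\end{equation}
\end{theorem}

The laws of $(Y,V)$ and $(V,Z)$ correspond to the matrices $\mathbf Q$ and $\mathbf\Pi$ of \cite{fwm}. All the programs below depend only on these two laws, so we may assume whenever convenient that $Y-V-Z$ is a Markov chain.

We will repeatedly use \textit{Marton's inequality} \cite{marton}: a law $\nu$ and a product law $\nu'$ on words of length $N$ can be coupled so that the expected number of disagreeing positions is at most $\sqrt{N\,\KL(\nu\|\nu')}$.

\subsection{Related work}

The DP function is also known for squared error with the Wasserstein-$2$ index \cite{fmm}, and the binary Hamming case was first solved in \cite{qian}. Ohayon et al.\ \cite{ohayon1,ohayon2} proved that, for a non-invertible degradation, the Lipschitz constant of a deterministic estimator diverges as the \textit{joint} law of its input and output approaches that of $(Y,X)$. We constrain only the law of the output, as in \cite{blau,fwm}, and find that robustness then depends on an entropy threshold. In lossy compression, deterministic codes under symbolwise perception constraints were studied in \cite{chen}, and limited private randomness under near-perfect realism in \cite{hamdi}.

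The best approximation of a memoryless source by a process of limited entropy is governed by Shannon's distortion-rate function \cite{gray,sv}. This accounts for the threshold $\Pmin$ below. For block codes with no sensitivity requirement, the achievability part of Theorem~\ref{thm:formula} can also be derived from soft covering \cite{cuff}. Transport under a mutual information constraint appears in \cite{cuturi,bai}. Logarithmic relations between sparsity and the gap to an information-theoretic limit are known for linear channel codes \cite{sason}, and Theorem~\ref{thm:robust} is a relation of that kind.

The closest precedent for Theorem~\ref{thm:exact} is the work on monotone factors of i.i.d.\ processes \cite{ball,qs,soo}. Quas and Soo \cite{qs} treat general symbolwise relations. By complementary slackness, their theorem gives an optimal deterministic estimator when $P=0$ and $H(Y)>H(X)$, with no guarantee on delay, memory or sensitivity. Theorem~\ref{thm:exact} provides these guarantees. For $P>0$ it also covers cases in which both the source and the symbolwise reconstruction have more entropy than the measurement.

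Our construction draws on several known ideas. The reuse of input randomness that is hidden from the output appears in \cite{deljunco}, and, with an exact correction of an approximate extractor, in \cite{ggp}. Stacks of random bits are used in finitary coding \cite{hhpr} and in bits-back coding \cite{townsend}. We also use privacy amplification \cite{bbcm} and the interval algorithm \cite{hh}.

\section{Problem formulation}

Let $(X_t,Y_t)_{t\in\mathbb Z}$ be independent copies of $(X,Y)$. We write $\mathbf Y$ for the whole measured sequence and $Y^N$ for $(Y_1,\dots,Y_N)$. An \textit{estimator} is a process $(\hat X_t)$ on $\X$ that is jointly stationary with $\mathbf Y$ and conditionally independent of the source given $\mathbf Y$. Its distortion is
\[
\EE d(X_0,\hat X_0)=\EE\rho(Y_0,\hat X_0).
\]
Let $W_N$ be the minimum of $\sum_{t=1}^N\EE\omega(\hat X_t,Z_t)$ over all couplings of $\hat X^N$ with $Z^N\sim q^N$. The sequence $W_N$ is superadditive, and the perception index is
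\[
\overline W=\lim_N W_N/N=\sup_N W_N/N .
\]
This is the process distance of \cite{gns}, which is Ornstein's $\bar d$ when $\omega$ is the Hamming metric. It vanishes if and only if the output is i.i.d.\ with law $q$.

An estimator is \textit{deterministic} if $\hat X_t=\phi((Y_{t+i})_{i\in\mathbb Z})$ for one measurable function $\phi$. It has \textit{zero delay} if $\phi$ depends only on the coordinates $i\le0$. We study
\[
\Ddet(P)=\inf\{\EE d(X_0,\hat X_0):\ \text{the estimator is deterministic},\ \overline W\le P\}.
\]
To measure robustness, replace $Y_0$ by an independent copy and let $(\hat X_t')$ be the new output. The \textit{average sensitivity} is
\[
S(\phi)=\EE\,\#\{t:\hat X_t\ne\hat X_t'\}.
\]
Two elementary facts will be needed.

\begin{proposition}
Among all estimators with $\overline W\le P$, the least distortion is $D(P)$.
\end{proposition}
\begin{proof}
The lower bound follows from $W_1\le\overline W$. It is met by applying an optimal plan independently at each time.
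\end{proof}

\begin{proposition}\label{prop:entropy}
Every deterministic estimator satisfies $H(\hat X^N|Y^N)=o(N)$, and hence $H(\hat X^N)\le NH(Y)+o(N)$.
\end{proposition}
\begin{proof}
For every $\varepsilon>0$, the function $\phi$ agrees with probability at least $1-\varepsilon$ with a function of a finite window. Apply Fano's inequality at each time whose window lies in $[1,N]$, and let $N\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\section{Information-constrained formulation}
\subsection{An entropy constraint on the transport plan}

For $\alpha\ge0$ define the convex program
\begin{equation}\label{eq:Dalpha}
D_\alpha(P)=\min\{\EE\rho(Y,V):\ \tau\text{ is a plan},\ \EE\omega(V,Z)\le P,\ I(V;Z)\le\alpha\}.
\end{equation}
For $\alpha=H(Y)$, it is feasible exactly when $P\ge\Pmin$, where
\[
\Pmin=\min\{\EE\omega(V,Z):\ Z\sim q,\ I(V;Z)\le H(Y)\}.
\]
Note that $\Pmin=0$ if and only if $H(Y)\ge H(X)$. Finally, put
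\[
J(P)=\min\{I(V;Z):\ \tau\text{ attains the minimum in \eqref{eq:LP}}\}.
\]
By compactness, $D_\alpha(P)=D(P)$ if and only if $J(P)\le\alpha$.

\begin{lemma}\label{lem:converse}
If a deterministic estimator has $\overline W\le P$, then $P\ge\Pmin$ and its distortion is at least $D_{H(Y)}(P)$.
\end{lemma}
\begin{proof}
Take a coupling that attains $W_N$, and let $\tau_N$ be the average over $1\le t\le N$ of the laws of $(Y_t,\hat X_t,Z_t)$. This is a plan with $\EE\omega\le P$ and with the same distortion as the estimator. Mutual information is convex in the channel from $Z$ to $V$, and the $Z_t$ are independent. Therefore
\[
N I_{\tau_N}(V;Z)\le\sum_{t=1}^N I(\hat X_t;Z_t)\le I(\hat X^N;Z^N)\le NH(Y)+o(N),
\]
by Proposition~\ref{prop:entropy}. Any limit point of $\tau_N$ is thus feasible in \eqref{eq:Dalpha} with $\alpha=H(Y)$.
\end{proof}

\subsection{The dual problem}

When the entropy constraint changes the optimal value, its multiplier yields a test channel with no zero entries. This channel is the source of our lower bounds.

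\begin{lemma}\label{lem:dual}
Assume one of the following.
\begin{itemize}
\item[(a)] $P>\Pmin$ and $J(P)>H(Y)$. In this case put $\mathrm{gap}(\tau)=\EE\rho(Y,V)-D_{H(Y)}(P)$.
\item[(b)] $P=\Pmin>0$. In this case put $\mathrm{gap}(\tau)=0$.
\end{itemize}
Then there are $\mu>0$ and a channel $K$ from $\X$ to $\X_+$, with all entries positive, such that every plan with $\EE\omega\le P$ satisfies
\begin{equation}\label{eq:dual}
\EE\log\frac{K(Z|V)}{q(Z)}\ \ge\ H(Y)-\frac{\mathrm{gap}(\tau)}{\mu}.
\end{equation}
\end{lemma}
\begin{proof}
Consider (a). Let $\Omega$ be the set of all laws on $\Y\times\X\times\X_+$ with $Y\sim p$. We regard $Z\sim q$ as a linear constraint, and write the entropy constraint in the convex form $H(X)-H(Z|V)\le H(Y)$. Mix a plan that is feasible at $\Pmin$ with a small amount of the law under which $Y\sim p$, a uniform $V$ and $Z\sim q$ are independent. The mixture lies in the relative interior of $\Omega$ and satisfies both inequalities strictly. By \cite[Thm.~28.2]{rock}, there are $l,\mu\ge0$ and a function $r$ with $\sum_z q(z)r(z)=0$ such that
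\begin{equation}\label{eq:lagr}
\EE\rho+l(\EE\omega-P)+\EE r(Z)+\mu\bigl(H(X)-H(Z|V)-H(Y)\bigr)\ge D_{H(Y)}(P)\quad\text{on }\Omega.
\end{equation}
If $\mu=0$, a minimizer of \eqref{eq:LP} gives $D(P)\ge D_{H(Y)}(P)$, contrary to $J(P)>H(Y)$. So $\mu>0$.

Define $K$ by $l\omega(v,z)+r(z)=n(v)-\mu\log K(z|v)$, where $n(v)$ is chosen to make $K(\cdot|v)$ a probability vector. The left side of \eqref{eq:lagr} becomes
\[
\EE\rho+\EE n(V)-lP+\mu\bigl(H(X)-H(Y)\bigr)+\mu\,\EE\log\frac{\tau(Z|V)}{K(Z|V)}.
\]
Redrawing $Z$ from $K(\cdot|V)$ keeps the law in $\Omega$, removes the last term and changes no other term. Hence \eqref{eq:lagr} remains true without the last term. For a plan with $\EE\omega\le P$ we have $\EE n(V)-lP\le\mu\,\EE\log K(Z|V)$ and $H(X)=-\EE\log q(Z)$, which gives \eqref{eq:dual}.

In case (b), apply the same theorem to the program that defines $\Pmin$. It gives \eqref{eq:lagr} with $\rho=0$, $l=1$ and right side $0$. Taking $V=Z$ shows that $\mu>0$, and the rest is unchanged.
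\end{proof}

\section{Main results}
\subsection{The deterministic DP function}

All constants below may depend on $p_{X,Y}$, $d$, $\omega$ and $P$.

\begin{theorem}\label{thm:formula}
A deterministic estimator with $\overline W\le P$ exists if and only if $P>\Pmin$ or $P=\Pmin=0$. In these cases
\[
\Ddet(P)=D_{H(Y)}(P).
\]
In particular, at these levels $\Ddet(P)=D(P)$ if and only if $J(P)\le H(Y)$.
\end{theorem}

We prove this at the end of the subsection, after treating the two sides of the threshold.

\begin{theorem}\label{thm:exact}
Let $J(P)<H(Y)$. Then there is a deterministic zero-delay estimator $\phi$ with $\overline W\le P$ and distortion exactly $D(P)$. Moreover, there are $C,\gamma>0$ and functions $\phi_w$ such that
\begin{equation}\label{eq:fading}
\Pr\{\hat X_0\ne\phi_w(Y_{-w},\dots,Y_0)\}\le Ce^{-\gamma w}\qquad\text{for all }w\ge0,
\end{equation}
and $S(\phi)<\infty$.
\end{theorem}

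The proof is in Appendix~\ref{app:exact}. The estimator keeps a stack of bits and spends about $H(V|Y)$ of them per symbol to sample its output. It then returns to the stack a hash of what it has read and written. The returned bits only need to be independent of the sequence $(Z_t)$ that certifies perceptual quality, and they may depend strongly on the output itself. About $H(Y,V|Z)$ bits per symbol can therefore be returned, and the balance is
\begin{equation}\label{eq:balance}
H(Y,V|Z)-H(V|Y)=H(Y)-I(V;Z)>0 .
\end{equation}
The remaining work is to make the independence exact, and to make the machine forget its initial stack.

\begin{theorem}\label{thm:robust}
Let $P>\Pmin$ and $J(P)>H(Y)$. Then no deterministic estimator with $\overline W\le P$ has distortion $D_{H(Y)}(P)$. Let $S^*(\delta)$ be the infimum of $S(\phi)$ over deterministic estimators with $\overline W\le P$ and distortion at most $D_{H(Y)}(P)+\delta$. There are $c_1,c_2>0$ such that, for all small $\delta>0$,
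\[
c_1\log(1/\delta)\le S^*(\delta)\le c_2\log(1/\delta).
\]
\end{theorem}

No restriction on delay is imposed here. A nearly optimal estimator must use almost all the entropy of its input, so its input is almost decodable from a noisy version of its output. This is possible only if neighboring inputs have distant outputs. The upper bound is the following lemma, proved in Appendix~\ref{app:sparse} by a sparse random code.

\begin{lemma}\label{lem:sparse}
Let $P>\Pmin$. For all small $\delta>0$ there is a deterministic estimator with $\overline W\le P$, distortion at most $D_{H(Y)}(P)+\delta$, and $S(\phi)=O(\log(1/\delta))$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Take a deterministic estimator with $\overline W\le P$ and distortion at most $D_{H(Y)}(P)+\delta$, where $\delta\ge0$ is small. Let $K$ and $\mu$ be as in Lemma~\ref{lem:dual}, and let $\tilde{\mathbf Z}=(\tilde Z_t)$ be the result of passing $(\hat X_t)$ through the memoryless channel $K$.

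\textit{Step 1: $\tilde{\mathbf Z}$ carries almost $H(Y)$ bits per symbol.} Take $Z^N$ and $\tau_N$ from the proof of Lemma~\ref{lem:converse}, and put
\[
\Lambda_N=\EE\,\KL\bigl(p_{Z^N|\hat X^N}\,\|\,K^N(\cdot|\hat X^N)\bigr)\ge0 .
\]
Applied to $\tau_N$, inequality \eqref{eq:dual} reads
\[
I(\hat X^N;Z^N)-\Lambda_N\ge N\bigl(H(Y)-\delta/\mu\bigr).
\]
Proposition~\ref{prop:entropy} now gives $\Lambda_N\le N\delta/\mu+o(N)$. Apply Marton's inequality conditionally on $\hat X^N$. It couples $Z^N$ and $\tilde Z^N$ so that the expected fraction of disagreements is at most $\sqrt{\delta/\mu}+o(1)$. Since $I(\hat X^N;Z^N)\le I(\hat X^N;\tilde Z^N)+H(Z^N|\tilde Z^N)$, Fano's inequality yields
\begin{equation}\label{eq:full}
\liminf_N\frac1N I(\hat X^N;\tilde Z^N)\ge H(Y)-\psi(\delta),\qquad
\psi(\delta)=\frac\delta\mu+h\bigl(\sqrt{\delta/\mu}\bigr)+\sqrt{\delta/\mu}\,\log|\X| .
\end{equation}

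\textit{Step 2: $\delta=0$ is impossible.} If $\delta=0$, the coupling has $o(N)$ expected disagreements. Since $\tilde{\mathbf Z}$ is stationary, it is then i.i.d.\ with law $q$. Because $K$ is positive, $K'=q+\lambda(K-q)$ is a channel for some $\lambda>1$. Let $(Z_t')$ be its output on $(\hat X_t)$.

The channel $K$ equals $K'$ followed by the channel that keeps a symbol with probability $1/\lambda$ and otherwise redraws it from $q$. The latter channel fixes $q$. Its matrix is invertible, and so are its tensor powers. Hence $(Z_t')$ is also i.i.d.\ with law $q$, and as in Lemma~\ref{lem:converse} we get $I(\hat X_0;Z_0')\le H(Y)$. On the other hand, \eqref{eq:full}, the memorylessness of $K$ and convexity in the channel give
\[
H(Y)\le I(\hat X_0;\tilde Z_0)\le\lambda^{-1}I(\hat X_0;Z_0').
\]
This contradicts $H(Y)>0$.

\textit{Step 3: sensitivity.} Let $Y_{\ne0}=(Y_t)_{t\ne0}$. By the chain rule and stationarity,
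\[
I(\hat X^N;\tilde Z^N)\le I(Y^N;\tilde Z^N)+H(\hat X^N|Y^N)\le N\bigl(H(Y)-H(Y_0|Y_{\ne0},\tilde{\mathbf Z})\bigr)+o(N).
\]
Thus \eqref{eq:full} implies $H(Y_0|Y_{\ne0},\tilde{\mathbf Z})\le\psi(\delta)$.

Fix distinct $a,a'\in\Y$ with $p(a)\le p(a')$. Let $M=M(Y_{\ne0})$ be the number of positions at which the outputs for $Y_0=a$ and $Y_0=a'$ differ, so that $S(\phi)\ge p(a)^2\,\EE M$. Put $\kappa=\min_{v,z}K(z|v)$. We have $0<\kappa<1$, since $H(X)\ge J(P)>0$. Given $Y_{\ne0}$, the two laws of $\tilde{\mathbf Z}$ are product laws that differ in at most $M$ factors, so they have common mass at least $\kappa^M$. Every guess of $Y_0$ from $(Y_{\ne0},\tilde{\mathbf Z})$ therefore fails with probability at least $p(a)\EE\kappa^M$. Conditional entropy is at least the minimal probability of error, and Jensen's inequality gives
\[
p(a)\,\kappa^{S(\phi)/p(a)^2}\le\psi(\delta).
\]
For small $\delta$ we have $\psi(\delta)\le\delta^{1/3}$, which proves the lower bound. Lemma~\ref{lem:sparse} gives the upper bound.
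\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Lemma~\ref{lem:converse} excludes $P<\Pmin$ and gives the lower bound on $\Ddet$. For $P>\Pmin$, Lemma~\ref{lem:sparse} gives the matching upper bound. If $P=\Pmin>0$, Steps 1 and 2 above apply with $\delta=0$ by case (b) of Lemma~\ref{lem:dual}, so no estimator exists.

Finally, let $P=\Pmin=0$. Then $J(0)=H(X)\le H(Y)$. If this inequality is strict, Theorem~\ref{thm:exact} applies. If it is an equality, we use the Burton--Rothstein form of Ornstein's theorem \cite{br,bks}: for two finite-valued i.i.d.\ processes of equal entropy, the joinings given by isomorphisms are weakly dense among the ergodic joinings. Approximating the i.i.d.\ joining defined by an optimal plan gives $\Ddet(0)=D(0)$.
\end{proof}

\begin{corollary}
If $H(Y)>H(X)$, the conclusion of Theorem~\ref{thm:exact} holds at every $P\ge0$. In general, suppose that the estimator may also read a finite-valued i.i.d.\ seed, independent of the source and the measurements. The infimum of the seed entropies per symbol that allow $D(P)$ to be attained is $(J(P)-H(Y))^+$.
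\end{corollary}
\begin{proof}
We always have $J(P)\le H(X)$. Appending the seed to $Y$ adds its entropy to $H(Y)$ and changes neither $D_\alpha$ nor $J$. Apply Theorem~\ref{thm:exact} and Lemma~\ref{lem:converse}.
\end{proof}

\subsection{Channels with a uniform binary source}

For binary sources, $D$ is given in closed form in \cite{fwm}. When the source is uniform, determinism amounts to a change of its argument. For $|b|\le P\le\frac12$, put
\[
i(P,b)=h(\tfrac12-b)-\tfrac12h(P+b)-\tfrac12h(P-b).
\]

\begin{corollary}\label{cor:binary}
Let $X$ be uniform on $\{0,1\}$, let $\omega$ be the Hamming metric, and let the channel and the distortion be arbitrary. For $\Pmin<P\le\frac12$,
\[
\Ddet(P)=D(b(P)),\qquad b(P)=\max\{b\in[0,P]:\ i(P,b)\le H(Y)\}.
\]
\end{corollary}
\begin{proof}
A coupling with $\Pr\{V=1\}=\frac12-b$ and $\Pr\{V\ne Z\}=e\le\frac12$ exists if and only if $|b|\le e$, and it has $I(V;Z)=i(e,b)$. This is convex in $e$ and vanishes at $e=\frac12$, so its minimum over $|b|\le e\le P$ is at $e=P$. The function $i(P,\cdot)$ is convex and even. Hence the laws of $V$ allowed in \eqref{eq:Dalpha} are exactly those within total variation distance $b(P)$ of $q$.
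\end{proof}

For example, suppose that a $0$ is always measured as $0$, that a $1$ is measured as $1$ with probability $1/5$, and that $d$ is the Hamming distortion. Then $D(P)=0.4+(0.4-P)^+/9$ and $H(Y)=h(0.1)$. For $P\le0.4$ we have $J(P)=i(P,P)$, which decreases and equals $H(Y)$ at $P_c\approx0.16$. There are three regimes.
\begin{itemize}
\item For $P\le\Pmin\approx0.12$, no deterministic estimator exists.
\item For $\Pmin<P<P_c$, determinism has a positive cost, and sensitivity diverges as the optimum is approached.
\item For $P>P_c$, a zero-delay deterministic estimator of finite sensitivity attains $D(P)$.
\end{itemize}
At $(\Pmin,0)$ we have $\partial_Pi<0$, $\partial_bi=0$ and $\partial_b^2i>0$. Thus $b(P)$ grows like $\sqrt{P-\Pmin}$, and $\Ddet$ is not piecewise linear.

\begin{thebibliography}{99}
\bibitem{blau} Y. Blau and T. Michaeli, ``The perception-distortion tradeoff,'' in \textit{Proc. CVPR}, 2018.
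\bibitem{fwm} D. Freirich, N. Weinberger, and R. Meir, ``Characterization of the distortion-perception tradeoff for finite channels with arbitrary metrics,'' arXiv:2402.02265, 2024.
\bibitem{ohayon1} G. Ohayon, T. Adrai, M. Elad, and T. Michaeli, ``Reasons for the superiority of stochastic estimators over deterministic ones: Robustness, consistency and perceptual quality,'' in \textit{Proc. ICML}, 2023.
\bibitem{ohayon2} G. Ohayon, T. Michaeli, and M. Elad, ``The perception-robustness tradeoff in deterministic image restoration,'' in \textit{Proc. ICML}, 2024.
\bibitem{marton} K. Marton, ``A simple proof of the blowing-up lemma,'' \textit{IEEE Trans. Inf. Theory}, vol. 32, 1986.
\bibitem{fmm} D. Freirich, T. Michaeli, and R. Meir, ``A theory of the distortion-perception tradeoff in Wasserstein space,'' in \textit{Proc. NeurIPS}, 2021.
\bibitem{qian} J. Qian, G. Zhang, J. Chen, and A. Khisti, ``A rate-distortion-perception theory for binary sources,'' in \textit{Proc. Int. Zurich Seminar}, 2022.
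\bibitem{chen} J. Chen, L. Yu, J. Wang, W. Shi, Y. Ge, and W. Tong, ``On the rate-distortion-perception function,'' \textit{IEEE J. Sel. Areas Inf. Theory}, vol. 3, 2022.
\bibitem{hamdi} Y. Hamdi, A. B. Wagner, and D. G\"und\"uz, ``The rate-distortion-perception trade-off: The role of private randomness,'' arXiv:2404.01111, 2024.
\bibitem{gray} R. M. Gray, ``Time-invariant trellis encoding of ergodic discrete-time sources with a fidelity criterion,'' \textit{IEEE Trans. Inf. Theory}, vol. 23, 1977.
\bibitem{sv} Y. Steinberg and S. Verd\'u, ``Simulation of random processes and rate-distortion theory,'' \textit{IEEE Trans. Inf. Theory}, vol. 42, 1996.
\bibitem{cuff} P. Cuff, ``Distributed channel synthesis,'' \textit{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{cuturi} M. Cuturi, ``Sinkhorn distances: Lightspeed computation of optimal transport,'' in \textit{Proc. NeurIPS}, 2013.
\bibitem{bai} Y. Bai, X. Wu, and A. \"Ozg\"ur, ``Information constrained optimal transport: From Talagrand, to Marton, to Cover,'' \textit{IEEE Trans. Inf. Theory}, vol. 69, 2023.
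\bibitem{sason} I. Sason and R. Urbanke, ``Parity-check density versus performance of binary linear block codes over memoryless symmetric channels,'' \textit{IEEE Trans. Inf. Theory}, vol. 49, 2003.
\bibitem{ball} K. Ball, ``Monotone factors of i.i.d.\ processes,'' \textit{Israel J. Math.}, vol. 150, 2005.
\bibitem{qs} A. Quas and T. Soo, ``A monotone Sinai theorem,'' \textit{Ann. Probab.}, vol. 44, 2016.
\bibitem{soo} T. Soo, ``A monotone isomorphism theorem,'' \textit{Probab. Theory Related Fields}, vol. 167, 2017.
\bibitem{deljunco} A. del Junco, ``Finitary codes between one-sided Bernoulli shifts,'' \textit{Ergodic Theory Dynam. Systems}, vol. 1, 1981.
\bibitem{ggp} O. Gurel-Gurevich and R. Peled, ``Poisson thickening,'' \textit{Israel J. Math.}, vol. 196, 2013.
\bibitem{hhpr} N. Harvey, A. E. Holroyd, Y. Peres, and D. Romik, ``Universal finitary codes with exponential tails,'' \textit{Proc. London Math. Soc.}, vol. 94, 2007.
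\bibitem{townsend} J. Townsend, T. Bird, and D. Barber, ``Practical lossless compression with latent variables using bits back coding,'' in \textit{Proc. ICLR}, 2019.
\bibitem{bbcm} C. H. Bennett, G. Brassard, C. Cr\'epeau, and U. M. Maurer, ``Generalized privacy amplification,'' \textit{IEEE Trans. Inf. Theory}, vol. 41, 1995.
\bibitem{hh} T. S. Han and M. Hoshi, ``Interval algorithm for random number generation,'' \textit{IEEE Trans. Inf. Theory}, vol. 43, 1997.
\bibitem{gns} R. M. Gray, D. L. Neuhoff, and P. C. Shields, ``A generalization of Ornstein's $\bar d$ distance with applications to information theory,'' \textit{Ann. Probab.}, vol. 3, 1975.
\bibitem{rock} R. T. Rockafellar, \textit{Convex Analysis}. Princeton Univ. Press, 1970.
\bibitem{br} R. Burton and A. Rothstein, ``Isomorphism theorems in ergodic theory,'' Tech. Rep., Oregon State Univ., 1977.
\bibitem{bks} R. Burton, M. Keane, and J. Serafin, ``Residuality of dynamical morphisms,'' \textit{Colloq. Math.}, vol. 84/85, 2000.
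\end{thebibliography}

\appendices

\section{Exact attainment with zero delay (proof of Theorem~\ref{thm:exact})}\label{app:exact}

Fix a minimizer $\tau$ of \eqref{eq:LP} with $Y-V-Z$ Markov and $I(V;Z)<H(Y)$, and write $Q(v|y)=\tau(v|y)$. Then \eqref{eq:balance} holds. Also $H(Y|Z)>0$, because $I(Y;Z)\le I(V;Z)$.

\subsection{Extracting exactly uniform bits}

\begin{lemma}\label{lem:hash}
Let $(Y^n,V^n,Z^n)\sim\tau^n$ have joint type $\Theta$. Let $A$ stand for either $(Y,V)$ or $Y$, and fix $0<R<H(A|Z)$ and $0<\varepsilon\le\frac14$. For all large $n$ and every integer $0\le k\le nR$, there are a map $f$ into $\{0,1\}^k$ and a flag $F\in\{0,1\}$, drawn randomly given $(Y^n,V^n,Z^n)$, such that:
\begin{itemize}
\item[(i)] given $(Z^n,\Theta)$ and $F=1$, the word $f(A^n)$ is uniform;
\item[(ii)] $\Pr\{F=1\}\ge1-2\varepsilon$;
\item[(iii)] if $\Pr\{\Theta=\theta,F=e\}>0$, then $\Pr\{F=e\mid y^n,v^n,z^n\}\ge\varepsilon$ for every triple of type $\theta$.
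\end{itemize}
\end{lemma}
\begin{proof}
Choose $R'\in(R,H(A|Z))$, and call a type $\theta$ good if $H_\theta(A|Z)\ge R'$. The probability that $\Theta$ is good tends to $1$. Given a good $\Theta=\theta$ and $Z^n=z^n$, the word $A^n$ is uniform on a conditional type class, of size $m\ge2^{nR'-O(\log n)}$.

Choose $f$ uniformly at random. By the Chernoff bound, the number $m_s$ of words of this class that are mapped to a given $s$ lies within a factor $1\pm\varepsilon$ of $m2^{-k}$, except with probability at most $2\exp(-\varepsilon^2m2^{-k}/3)$. This is doubly exponentially small, and there are only exponentially many triples $(\theta,z^n,s)$. So one map $f$ satisfies all these estimates.

For a type that is not good, put $F=0$. For a good type and $f(A^n)=s$, put $F=1$ with probability
\[
(1-\varepsilon)^2\,m2^{-k}/m_s\in[1-3\varepsilon,\,1-\varepsilon].
\]
This gives (iii). For good types, $\Pr\{F=1,f(A^n)=s\mid\theta,z^n\}=(1-\varepsilon)^22^{-k}$, which gives (i) and (ii).
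\end{proof}

\subsection{Processing one block}

The machine holds a stack, which is an infinite sequence of bits. We read it from the top as the binary expansion of a number $U\in[0,1)$, and call it \textit{uniform} if $U$ is uniform.

On reading the first symbol $y_1$ of a block, the machine divides $[0,1)$ into half-open intervals in the proportions $Q(\cdot|y_1)$. It outputs the label $v_1$ of the interval that contains $U$. On reading $y_2$, it divides that interval in the proportions $Q(\cdot|y_2)$ and outputs $v_2$, and so on. There is thus no delay. After $n$ symbols it divides once more, in the proportions $\Pr\{F=\cdot\mid y^n,v^n\}$, and obtains $F$. Let $T$ be the least $j$ such that the dyadic interval specified by the top $j$ bits lies inside the final interval. The machine removes $T$ bits from the stack. If $F=1$, it then pushes the $k$ bits $f(A^n)$.

For a given input, $T$ is a stopping time of the bit sequence, and all the actions of the machine are determined by the $T$ removed bits.

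Suppose that the stack is uniform and independent of $Y^n\sim p^n$. Then $(Y^n,V^n,F)$ has the law in Lemma~\ref{lem:hash}. For the analysis only, draw $Z^n$ from its conditional law given $(Y^n,V^n,F)$, using fresh randomness. Given $(Y^n,V^n,F,Z^n)$, the number $U$ is uniform on the final interval. By (iii), the length of that interval is at least
\[
\varepsilon\,Q^n(V^n|Y^n)\Pr\{\Theta\mid Y^n,V^n\}=:2^{-\xi(\Theta)} .
\]
By permutation symmetry this depends only on $\Theta$. There are polynomially many types, so $\EE\xi(\Theta)=nH(V|Y)+O(\log n)$.

At most two dyadic intervals of a given length meet the final interval without lying inside it. The conditional probability that $T>\lceil\xi(\Theta)\rceil+j$ is therefore at most $2^{1-j}$. By a conditional quantile coupling, there is a variable $G$ with $\Pr\{G>j\}=2^{1-j}$ for $j\ge1$, independent of $(Y^n,V^n,F,Z^n)$, such that
\[
T\le\bar T:=\lceil\xi(\Theta)\rceil+G .
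\]
The bits below the first $T$ are uniform and independent of all these variables. Call $(Z^n,F,\bar T)$ the \textit{record} of the block. By (i),
\begin{equation}\label{eq:invariant}
\text{the new stack is uniform and independent of the record.}
\end{equation}

We use three kinds of blocks.
\begin{itemize}
\item A \textit{recycling} block takes $A=(Y,V)$. By \eqref{eq:balance}, we can choose $R<H(Y,V|Z)$ and $\varepsilon$ with $(1-2\varepsilon)R>H(V|Y)$. Fix its length $n_1$ so large that $k_1=\lfloor n_1R\rfloor$ satisfies
\begin{equation}\label{eq:drift}
\EE\bar T<k_1\Pr\{F=1\}.
\end{equation}
\item An \textit{anchoring} block takes $A=Y$ and $\varepsilon=\frac18$, so $\Pr\{F=1\}\ge\frac34$. The word that it pushes is a function of the input alone. Since $H(Y|Z)>0$, this word can have any prescribed length $k_2$, provided that the block length $n_2$ is large.
\item A \textit{waiting} block has length one, has no flag and pushes nothing. Here $\bar T$ is a constant plus $G$. We add the input symbol to its record, and \eqref{eq:invariant} still holds because nothing is pushed.
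\end{itemize}

\subsection{Rounds}

Fix $a\in\Y$. A \textit{round} begins with waiting blocks, up to and including the first input different from $a$. It continues with $\ell$ recycling blocks and ends with one anchoring block. The machine performs rounds one after another.

Start the machine at some time, with a uniform stack independent of $\mathbf Y$. The earlier records determine the starting time and the kind of each block. By induction using \eqref{eq:invariant}, at the start of each block the earlier records, the stack and the future input are independent, the stack is uniform, and the future input is i.i.d.\ with law $p$. This has two consequences.
\begin{itemize}
\item[(P1)] The sequence $(Z_t)$ is i.i.d.\ with law $q$, and $(Y_t,V_t,Z_t)\sim\tau$ at every time after the start.
\item[(P2)] Given that a round starts at a specified time, the records of that round and the following rounds are i.i.d., with a law that does not depend on the time.
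\end{itemize}

Number the blocks of a round by $i$, and let $\pi_i$ be the number of bits that block $i$ pushes. The round reads at most the top
\[
B=\max_i\Bigl(\sum_{j\le i}\bar T_j-\sum_{j<i}\pi_j\Bigr)
\]
bits of the stack with which it began. Both $B$ and the length of the round are functions of its records, and both have exponential tails.

Let $B_\infty$ be the corresponding supremum when the waiting blocks are followed by infinitely many recycling blocks. By \eqref{eq:drift}, it is bounded by the waiting cost, plus $k_1$, plus the supremum of a random walk with negative drift and exponential moments. So $\bar B=\EE B_\infty$ is finite, and it does not depend on the anchoring block. Choose
\[
k_2\ge2(\bar B+3),
\]
and then $n_2$. As $\ell\to\infty$, the term of $B$ that belongs to the anchoring block tends to $-\infty$ almost surely. It is also bounded above by $B_\infty$ plus the value of $\bar T$ for that block. By dominated convergence we can fix $\ell$ so that $\EE B\le\bar B+1$.

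\subsection{Forgetting the initial state}

\begin{lemma}\label{lem:forget}
Run two machines on the same input, from possibly different starting times not later than $-w$. Suppose that each starts with a uniform stack independent of $\mathbf Y$. Then their outputs at time $0$ differ with probability at most $Ce^{-\gamma w}$, where $C,\gamma>0$ do not depend on the starting times.
\end{lemma}
\begin{proof}
Let $L=\ell n_1+n_2$. After reading $L$ consecutive symbols $a$, any machine is in the waiting part of a round. From then on, the two machines divide the input into blocks in the same way. Hence, except with probability exponentially small in $w$, both start a round at some common time $\sigma\in[-w,-w/2]$.

Number the rounds from $\sigma$. Let $\Delta_j$ be the length of the common top part of the two stacks after round $j$. Let $B_j$ refer to the first machine, and let $F_j,F_j'$ be the flags of the two anchoring blocks. We claim that
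\begin{equation}\label{eq:rec}
\Delta_j\ge\Delta_{j-1}-B_j+k_2F_jF_j' .
\end{equation}
If $\Delta_{j-1}\ge B_j$, both machines read only common bits and act identically. They remove at most $B_j$ of the old bits and finish by pushing $k_2F_j$ common bits, which gives \eqref{eq:rec}. If $\Delta_{j-1}<B_j$, it suffices to show that $\Delta_j\ge k_2F_jF_j'$. This holds because two anchoring blocks with flag $1$ push the same word.

Summing \eqref{eq:rec} and using $F_jF_j'\ge F_j+F_j'-1$, we get
\begin{equation}\label{eq:sum}
\Delta_t\ge\sum_{j\le t}(k_2F_j-B_j)+\sum_{j\le t}k_2F_j'-k_2t .
\end{equation}
Each sum involves only one machine, so no independence between the machines is needed. Count rounds from a fixed time at which the relevant machine starts a round. By (P2) and the Chernoff bound, each of the inequalities
\[
\sum_{j\le t}(k_2F_j-B_j)\ge t\bigl(\tfrac34k_2-\bar B-\tfrac32\bigr),\qquad
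\sum_{j\le t}k_2F_j'\ge t\bigl(\tfrac34k_2-\tfrac12\bigr),\qquad B_{t+1}\le t
\]
fails with probability exponentially small in $t$. Likewise, for a small constant $c>0$, the first $\lceil cw\rceil$ rounds have total length less than $w/2$, except with probability exponentially small in $w$. Take a union bound over all starting times in $[-w,-w/2]$ and all $t\in[cw,w]$. Outside an event of exponentially small probability, all these estimates then hold for the rounds counted from the random time $\sigma$.

In that case, time $0$ lies in round $t+1$ for some $t\in[cw,w]$, and \eqref{eq:sum} gives
\[
\Delta_t\ge t\bigl(\tfrac12k_2-\bar B-2\bigr)\ge t\ge B_{t+1}.
\]
The two machines therefore have the same output throughout that round.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For $w\ge0$, let $(V_t^{(w)})$ be the output of a machine started at time $-w$ with stack $U^{(w)}$. The stacks are uniform, mutually independent and independent of $\mathbf Y$. By Lemma~\ref{lem:forget} and the Borel--Cantelli lemma, for each $t$ the sequence $V_t^{(w)}$ is almost surely eventually constant in $w$. Call its limit $\hat X_t$.

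The limit does not change when finitely many of the stacks are changed. By Kolmogorov's zero-one law and Fubini's theorem, it is almost surely a function of $(Y_i)_{i\le t}$ alone. A time shift only reindexes the stacks, so this is the same function $\phi$ for every $t$. We have obtained a deterministic zero-delay estimator.

By (P1), each machine has distortion $D(P)$ and satisfies $W_N\le NP$ for every $N$. Both properties pass to the limit. Lemma~\ref{lem:forget} also gives $\Pr\{\hat X_0\ne V_0^{(w)}\}\le Ce^{-\gamma w}$, and fixing a suitable value of $U^{(w)}$ gives \eqref{eq:fading}. Finally, resampling $Y_0$ changes no output before time $0$. By \eqref{eq:fading}, it changes the output at time $t\ge1$ with probability at most $2Ce^{-\gamma(t-1)}$. Hence $S(\phi)<\infty$.
\end{proof}

\section{Estimators with logarithmic sensitivity (proof of Lemma~\ref{lem:sparse})}\label{app:sparse}

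\subsection{A sparse block code}

For a map $\Phi:\Y^n\to\X^n$, we measure distortion per symbol, and we measure perception by $W_n/n$ for the output $\Phi(Y^n)$.

\begin{lemma}\label{lem:block}
Let $\tau$ be a plan with $I(V;Z)\le H(Y)$. There are $C,c>0$, depending on $\tau$, with the following property. For all $n,s\ge1$ there is a map $\Phi:\Y^n\to\X^n$ in which each output reads at most $s+1$ inputs, and whose distortion and perception exceed $\EE\rho$ and $\EE\omega$, respectively, by at most $C(e^{-cs}+n^{-1/4})$.
\end{lemma}
\begin{proof}
Take $Y-V-Z$ Markov, and write $Q(v|y)$ and $K(z|v)$ for its two channels. Independently for each $i\le n$, draw a uniform tuple $\mathbf t_i\in\{1,\dots,n\}^s$ and a table with independent entries $g_i(a,\mathbf b)\sim Q(\cdot|a)$, where $(a,\mathbf b)\in\Y\times\Y^s$. For $y\in\Y^n$ put
\[
\Phi(y)_i=g_i(y_i,y_{\mathbf t_i}).
\]
Let $V^n=\Phi(Y^n)$, let $Z^n$ be the output of $K^n$ on $V^n$, and let $\nu$ be the law of $Z^n$ given the code. Averaged over the code, $(Y^n,V^n,Z^n)\sim\tau^n$. We first show that
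\begin{equation}\label{eq:KL}
\EE\,\KL(\nu\|q^n)=O\bigl(ne^{-c's}+\sqrt n\bigr)\quad\text{for some }c'>0 .
\end{equation}

Define
\[
\beta(a)=\sum_{v,v'}Q(v|a)Q(v'|a)\sum_z\sqrt{K(z|v)K(z|v')}\le1,\qquad\beta=\sum_ap(a)\beta(a).
\]
If $\beta=1$, then $K(\cdot|V)$ is a function of $Y$, and $\nu=q^n$ for every code. So assume that $\eta=(1-\beta)/4$ is positive, and choose $u_0\in(0,\frac12]$ with $u_0\ln(e|\Y|/u_0)\le\eta$. The left side of \eqref{eq:KL} equals $\EE\log(\Sigma_{\rm near}+\Sigma_{\rm far})$, where
\[
\Sigma_{\rm near}+\Sigma_{\rm far}=\sum_{y'}p^n(y')\frac{K^n(Z^n|\Phi(y'))}{q^n(Z^n)},
\]
and $\Sigma_{\rm near}$ collects the words $y'$ within Hamming distance $u_0n$ of $Y^n$.

Fix $y,y'$ at distance $un$. The pairs $(\Phi(y)_i,\Phi(y')_i)$ are independent over $i$. If $y_i=y_i'$, the two words use the same entry of $g_i$ with probability $\theta_u=(1-u)^s$. In all other cases they use independent entries.

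\textit{Far words.} Put $\chi(a,a')=\sum_z\tau(z|a)\tau(z|a')/q(z)$ and $q_*=\min_{z\in\X_+}q(z)$. Given $Y^n=y$, a far word $y'$ satisfies
\[
\EE\bigl[K(Z_i|\Phi(y')_i)/q(Z_i)\bigr]\le\chi(y_i,y_i')+\theta_{u_0}/q_* .
\]
Since $\sum_{a,a'}p(a)p(a')\chi(a,a')=1$, we get $\EE\Sigma_{\rm far}\le(1+\theta_{u_0}/q_*)^n$. By Jensen's inequality,
\[
\EE\log^+\Sigma_{\rm far}\le\log(1+\EE\Sigma_{\rm far})=O(1+ne^{-u_0s}).
\]

\textit{Near words.} Factor out the term $y'=Y^n$:
\[
\Sigma_{\rm near}=\Gamma\prod_i\frac{p(Y_i)K(Z_i|V_i)}{q(Z_i)},\qquad
\Gamma=\sum_{y'\ \rm near}\frac{p^n(y')K^n(Z^n|\Phi(y'))}{p^n(Y^n)K^n(Z^n|V^n)}\ge1 .
\]
The logarithm of the product is a sum of bounded i.i.d.\ variables with mean $I(V;Z)-H(Y)\le0$. Its positive part therefore has expectation $O(\sqrt n)$.

Next, bound $\sqrt\Gamma$ by the sum of the square roots of its terms. In expectation, a pair $(y,y')$ contributes $\sqrt{p^n(y)p^n(y')}$ times one factor for each position. The factor is $\theta_u+(1-\theta_u)\beta(y_i)$ where $y_i=y_i'$, and at most $1$ elsewhere. Using $\sum_{a,a'}\sqrt{p(a)p(a')}\le|\Y|$, we obtain
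\[
\EE\sqrt\Gamma\le\sum_{j\le u_0n}\binom nj|\Y|^j\bigl(1-(1-\beta)(1-\theta_{j/n})\bigr)^{n-j}.
\]
The term $j=0$ equals $1$. For $u=j/n>0$ we have $1-\theta_u\ge\frac12\min(1,su)$ and $n-j\ge n/2$, so the $j$-th term is at most
\[
\exp\bigl\{n\bigl[u\ln(e|\Y|/u)-\eta\min(1,su)\bigr]\bigr\}.
\]
If $su\ge1$, the bracket is non-positive by the choice of $u_0$. Otherwise it equals $u\ln(e|\Y|e^{-\eta s}/u)$, which is at most $|\Y|e^{-\eta s}$. Hence
\[
\EE\log\Gamma\le2\log\EE\sqrt\Gamma=O\bigl(\log(n+1)+ne^{-\eta s}\bigr).
\]
Together with $\log(x+x')\le1+\log^+x+\log^+x'$, these bounds prove \eqref{eq:KL}.

\textit{Choice of a code.} By the triangle inequality, Marton's inequality and $\omega\le1$, the perception of a given code is at most
\[
\frac1n\sum_i\EE[\omega(V_i,Z_i)\mid\text{code}]+\sqrt{\KL(\nu\|q^n)/n}.
\]
The $i$-th summand depends only on $(\mathbf t_i,g_i)$. The first term is thus an average of independent bounded variables with mean $\EE\omega$, and its expected absolute deviation is $O(n^{-1/2})$. The same holds for the distortion, whose mean is $\EE\rho$. By \eqref{eq:KL}, the sum of the two deviations and the square root has expectation $O(e^{-c's/2}+n^{-1/4})$. Some code does at least this well.
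\end{proof}

Let $P>\Pmin$. Apply Lemma~\ref{lem:block} to a minimizer for $D_{H(Y)}(P)$ and to a plan that is feasible at $\Pmin$, with error at most $\varepsilon$ in both cases. Concatenate $m-1$ copies of the first code and one copy of the second. The resulting code $\Phi$ has length $L=mn$, and
\[
\text{distortion}\le D_{H(Y)}(P)+\frac{\max d}{m}+\varepsilon,\qquad
\text{perception}\le P-\frac{P-\Pmin}{m}+\varepsilon .
\]
Take $m$ to be a large multiple of $1/\delta$ and $\varepsilon=(P-\Pmin)/(2m)$. Then the distortion is at most $D_{H(Y)}(P)+\delta-\varepsilon$ and the perception is at most $P-\varepsilon$. We can take $s=O(\log(1/\delta))$, with $L$ polynomial in $1/\delta$.

\subsection{Making the code time-invariant}

Fix $a\in\Y$. Call $t$ a \textit{marker} if $Y_{t-k+1}=\dots=Y_t=a$, an event of probability $\pi=p(a)^k$. For consecutive markers $t<t'$, cut the interval $(t,t']$ from the left into blocks of length $L$. Apply $\Phi$ to each complete block, and output a fixed symbol on the remainder. This defines a deterministic estimator.

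\textit{Distortion and perception.} Let $\mathcal M$ be the set of markers in $[1,N]$. Then
\[
\EE\,\KL(p_{Y^N|\mathcal M}\|p^N)=I(Y^N;\mathcal M)\le Nh(\pi).
\]
By Marton's inequality, there is a word $\tilde Y^N\sim p^N$, independent of $\mathcal M$, that differs from $Y^N$ in at most $N\sqrt{h(\pi)}$ positions on average. Consider the complete blocks between the first and last markers of $\mathcal M$. They are determined by $\mathcal M$, and they miss at most $L\pi N+o(N)$ positions on average. On these blocks, replacing $Y^N$ by $\tilde Y^N$ changes at most $LN\sqrt{h(\pi)}$ outputs on average.

Given $\mathcal M$, the blocks of $\tilde Y^N$ are independent with law $p^L$. Couple the output of each block optimally to $q^L$, and use independent symbols of law $q$ at the other positions. This produces a word of law $q^N$. It follows that the distortion and perception of the estimator exceed those of $\Phi$ by $O(L\pi+L\sqrt{h(\pi)})$. For a suitable $k=O(\log(1/\delta))$, this excess is at most $\varepsilon$, and $L\pi\le1$.

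\textit{Sensitivity.} Resample $Y_0$. If no marker changes, only the outputs that read position $0$ can change. By stationarity, their expected number equals the expected number of inputs read by the output at time $0$, which is at most $s+1$.

The event that a marker changes has probability at most $2k\pi$, and depends only on the symbols at times $|t|<k$. On this event, outputs can change only in $(-L,\sigma]$, where $\sigma$ is the first marker at or after time $2k-1$. The time $\sigma$ depends only on $(Y_t)_{t\ge k}$, so it is independent of the event. The expected waiting time for $k$ consecutive symbols $a$ is $\sum_{j=1}^kp(a)^{-j}\le1/(\pi(1-p(a)))$. Therefore
\[
S(\phi)\le s+1+2k\pi\Bigl(L+k+\frac1{\pi(1-p(a))}\Bigr)=O(s+k)=O(\log(1/\delta)).
\]
This proves Lemma~\ref{lem:sparse}. \qed

\end{document}
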